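# A Gap-Free Finite-Time Analysis of the Discretized Pursuit Learning Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*—The published finite-time analyses of the Discretized Pursuit Automaton (DPA) require a unique optimal action and a step size matched to the unknown gap between the two best actions. We remove both requirements. Consider the DPA with r actions and step size Δ = 1/(rN), in which each action is sampled n₀ ≤ rN times initially and ties between estimates are broken in a fixed order. If the reward probabilities lie in [a, 1 − aΔ] for a fixed a ∈ (0, 1/2], we prove that the mean absorption time is at most r²N times a power of ln(rN). This holds for every N, and tied actions are allowed. For large r and N ≥ 100n₀, we give Environments in this class that need Ω(r²N/ln² r) iterations. The worst-case convergence time is thus determined up to logarithmic factors. For small failure probabilities, we also determine the worst-case optimal learning rate up to such factors.**

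**Keywords:** *Learning automata, Pursuit algorithms, DPA, Finite-time analysis, Gap-free bounds*

## I. Introduction

A Learning Automaton (LA) repeatedly chooses an action and receives a random reward or penalty from its Environment [2]. Its quality is measured by the action on which it settles and by the time this takes.

**Pursuit LA:** The Pursuit algorithms of Thathachar and Sastry [3] estimate every reward probability and move selection probability towards the action with the best estimate.

**Discretized Pursuit LA:** The DPA of Oommen and Lanctot [4] moves this probability in steps of a fixed size, so it can reach a unit vector in finite time. It is also the building block of later hierarchical schemes [8].

**The question:** A user must choose the step size without knowing how close the best actions are to each other. We ask how long the DPA can take at a given step size, however close they are.

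## II. Proof Methodologies for Pursuit LA

### A. Prior Analyses

Rajaraman and Sastry [5] gave the first finite-time analysis. Martin and Tilak [6] found a flaw in the convergence proofs for Pursuit algorithms, and a submartingale argument for the ε-optimality of the DPA followed in [7]. The work closest to ours is the finite-time analysis of Zhang, Jiao, Oommen and Granmo [1], reviewed in Section IV. All of these wait until the estimates identify the optimal action.

For greedy bandit rules, Zhou, Li and Wang [9] prove almost sure absorption even with tied actions. Those rules sample only the current leader, whereas the DPA keeps sampling former leaders.

### B. The Difficulty of a Gap-Free Analysis

If actions are tied or nearly tied, the DPA may be absorbed before any reliable ranking exists. One must then show that random fluctuations alone produce a lasting leader. These fluctuations have very different sizes for different actions, and their speeds depend on who led earlier.

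We bound the time spent in close contests by the growth of a convex function of the estimates. This idea is classical: it underlies Tanaka's formula for local time, and Devroye, Lugosi and Neu [10] bound leader changes among random walks through their expected maximum. The additional work here concerns adaptive sampling, unequal sample counts, and the passage from few contests to absorption.

### C. Goal and Contributions of this Paper

Under the assumptions summarized in the abstract, we obtain:

- an upper bound of order r²N, up to logarithms, that involves no gap and holds at every resolution (Theorem 1);
- a lower bound that matches it up to logarithms, for large r and N ≥ 100n₀ (Theorem 2);
- the resulting worst-case optimal learning rate, up to logarithms, for small failure probabilities (Section VII).

## III. Notations and a Brief Review of the DPA

We use the following notations.

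- $r\ge2$ is the number of actions and $N\ge 1$ is the resolution. We put $L=rN=1/\Delta$.
- $d_i$ and $c_i=1-d_i$ are the reward and penalty probabilities of action $i$. The index $m$ denotes any optimal action.
- $v_i(t)$ is the number of samples of action $i$ by time $t$, and $\hat d_i(t)$ is their reward frequency. Both include $n_0$ initial samples, where $1\le n_0\le L$.
- $x_i(t)=Lp_i(t)$ is the number of *tokens* of action $i$, with $x_i(0)=N$. The action is *live* if $x_i>0$, and *dead* otherwise.
- Action $i$ is *above* $j$ if $\hat d_i>\hat d_j$, or if $\hat d_i=\hat d_j$ and $i<j$. The *top* of a set is its highest member. The *leader* is the top of all actions.

In each iteration, the DPA selects action $i$ with probability $x_i/L$ and updates its estimate. If the response is a reward, every live action other than the updated leader gives one token to that leader. The absorption time is
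$$\tau=\min\{t:\max_i x_i(t)=L\}.$$
We let the process continue after $\tau$ by the same rules. We regard each action as having its own i.i.d. sequence of responses, read in order.

## IV. Previous Finite-time Analysis of the DPA

Let $H=\min_{j\ne m}(d_m-d_j)$. The analysis in [1] requires $M=\lceil H^{-2}\ln(1/\delta^\star)\rceil$ samples of each action, where $\delta^\star$ is a confidence parameter. It allots a Learning Period $t_0$ of order $rM\ln(rM)$ and sets $\Delta=1/(2r(t_0+1))$. Wald's equality then gives the estimate
$$t_0+\frac{\Gamma_m-p_m(t_0)}{(q_0r-1)\Delta}\tag{1}$$
for the convergence time. Here $\Gamma_m$ is the final accuracy, and $q_0>1/2$ is the probability that action $m$ leads at $t_0$.

This estimate is infinite if $H=0$, and it does not apply when $N$ is below order $r/H^2$. Its derivation also models $p_m$ as a walk with i.i.d. steps $(r-1)\Delta$ and $-\Delta$. The upward step has that size only while all other actions are live.

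At its prescribed resolution, (1) has order $N$, which is smaller than our bound. Theorem 2 shows that no bound of that order holds uniformly over Environments. Our proofs do not use (1).

## V. The Proposed Finite-time Analysis

For $0<a\le1/2$, let $\mathcal E_a$ be the class of Environments with all $d_i\in[a,1-a\Delta]$.

**Theorem 1.** *There are absolute constants $\kappa,\lambda_0,C$ with the following property. Let $\lambda\ge\max\{\lambda_0,\ln L\}$ be an integer, and suppose that $d_i\ge1/\lambda$ for all $i$.*

*(a) If $d_m\le1-\Delta/\lambda$, then $\Pr(\tau>r^2N\lambda^\kappa)\le e^{-\lambda}$.*

*(b) Otherwise, $\Pr(\tau>r^2N\lambda^\kappa)\le4/\lambda$.*

*In particular, every Environment in $\mathcal E_a$ satisfies*
$$E[\tau]\le C\,r^2N\,\big(\ln(rN)+1/a\big)^\kappa .$$

We assume the hypothesis of (a) until the end of Section V-F. The proof has three steps:

1. Close contests occupy little time.
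2. Consequently, one action holds nearly all tokens at most times.
3. Such a state is unlikely to persist without absorption.

We write $U\preceq V$ if $U\le\lambda^{k}V$ for an absolute constant $k$. We take $\lambda_0$ large enough for all the numerical inequalities below.

### A. Stages and Types of Actions

Fix an integer horizon $T$ with $rL\le T\le e^{3\lambda}/2$, and put
$$B=\sqrt{rLT}\ge rL,\qquad g=\lambda^3 .$$
Call $t\le T$ *regular* if, up to time $t$, every $g$ consecutive iterations contain a reward and every estimate has always satisfied
$$|\hat d_i-d_i|\le4\sqrt{c_i\lambda/v_i}+4\lambda/v_i. \tag{2}$$
By Bernstein's inequality, (2) fails for a given action and sample count with probability at most $2e^{-6\lambda}$. Since $r\le e^\lambda$ and $v_i\le 2T$,
$$\Pr(T\text{ is not regular})\le2e^{-2\lambda}+Te^{-\lambda^2}\le3e^{-2\lambda}. \tag{3}$$

Define the nonincreasing process
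$$\eta(t)=\min\Big\{1,\ \min_i\max\{c_i,\lambda^4/v_i(t)\}\Big\}\ \ge\ \frac1{\lambda L}.$$
Fix a time $t_0\le T$, condition on the history up to $t_0$, and put $\eta=\eta(t_0)$. Let $\zeta$ be the first $t\ge t_0$ at which $t\ge\tau$, or $t$ is not regular, or $\eta(t)\le\eta/2$, or $t=T$. We call $[t_0,\zeta)$ a *stage*.

**Proposition 1.** $E[\zeta-t_0]\preceq B$.

The proof occupies Sections V-A to V-E, where all counts refer to this stage. Put $n_*=2\lambda^4/\eta$. An action is

- a *novice* if $v_i<n_*$ and it has received at most $4\lambda^4$ penalties;
- a *contender* if $v_i\ge n_*$ and $c_i\le4\eta$;
- an *outsider* otherwise.

During the stage, $v_i\ge n_*$ implies $c_i>\eta/2$, and hence $c_iv_i\ge\lambda^4$. By (2), such an action satisfies
$$|\hat d_i-d_i|\le5\sqrt{c_i\lambda/v_i},\qquad \frac{c_i}2\le1-\hat d_i\le2c_i,\qquad \hat d_i\ge\frac1{2\lambda}. \tag{4}$$
Every outsider therefore has $1-\hat d_i>2\eta$. By (2) and the definition of $\eta(t_0)$, some action has $1-\hat d_i\le2\eta$ throughout the stage. Hence *an outsider never leads*.

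The *rank* of a contender is $\lfloor\log_2v_i\rfloor$. There are at most $5\lambda$ ranks. When discussing rank $\ell$, we write $n=2^\ell$, and we have $n\ge1/\eta$. One sample changes an estimate of rank at least $\ell$ by at most $1/n$. By (4), a penalty lowers an estimate of rank $\ell$ by at least $1/(4\lambda n)$, and a reward raises it by at most $8\eta/n$.

A *champion* is a contender that is above every other contender of equal or higher rank. Each rank has at most one champion.

An iteration is *special* if it penalizes a novice or changes the type or rank of an action. There are $\preceq r$ special iterations. Novices are selected at most $r(n_*+1)$ times in total, so
$$E\sum_{t_0\le t<\zeta}(\text{tokens held by novices at }t)\preceq rL/\eta. \tag{5}$$

Finally, put
$$y=\max\big\{1,\lfloor\lambda^{-5}\sqrt{L/\eta}\rfloor\big\}.$$
Then $y\le L$ and $y\le\sqrt{L/\eta}\preceq y$.

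### B. Close Contests Are Rare

Fix a rank $\ell$ and a number $f\ge4/n$. Let $\mathcal A(t)$ denote either the contenders of rank $\ell$ or the contenders of rank at least $\ell$.

An *episode* is an interval $[s,s')\subset[t_0,\zeta)$ between stopping times, on which $\mathcal A$ is constant and $|Z(t)|\le f/2$. Here $Z$ is the difference between the estimates of the two members of $\mathcal A$ that are highest at time $s$.

**Lemma 1.** *For any sequence of successive disjoint episodes, both*
$$E\sum_{\text{episodes}}(Z(s')-Z(s))^2\quad\text{and}\quad E\sum_{\text{episodes}}\ \sum_{s\le t<s'}(Z(t+1)-Z(t))^2$$
*are $\preceq f\sqrt{\eta rT}/n$.*

*Proof.* Let $\phi(z)=(z^2+f^2)/(2f)$ for $|z|\le f$, and $\phi(z)=|z|$ otherwise. The function
$$\psi(p,q)=p+q+\phi(p-q)$$
is symmetric and convex, and its partial derivatives lie in $[0,2]$. Let $F_t(u)$ be the maximum of $\psi(\hat d_i(u),\hat d_j(u))$ over distinct $i,j\in\mathcal A(t)$, or zero if there is no such pair. The two highest members attain $F_t(t)$. We bound
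$$\Sigma=\sum_{t_0\le t<\zeta}\big(F_t(t+1)-F_t(t)\big)$$
from both sides.

There are at most $2T$ samples in total. So at most $r_n=\min\{r,2T/n\}\le\sqrt{2rT/n}$ actions ever belong to $\mathcal A$, and $\mathcal A$ changes at most $2r_n$ times. Between changes, the sum telescopes. By (4), the net movement of each member's estimate over such an interval is at most $20\sqrt{\eta\lambda/n}+1/n$. Thus
$$\Sigma\preceq r_n\sqrt{\eta/n}\preceq\sqrt{\eta rT}/n. \tag{6}$$

For the lower bound, consider first an iteration outside the episodes. By convexity, its term is at least the linearized increment of $\psi$ for the currently highest pair.

The terms of an episode sum to at least the increment of $\psi$ for the episode's pair. Since $|Z|\le f$ on $[s,s']$, the function $\psi$ is quadratic there. Linearizing once, at $s$, leaves the remainder $(Z(s')-Z(s))^2/(2f)$. Linearizing at every iteration leaves $\sum_t(Z(t+1)-Z(t))^2/(2f)$.

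With either choice, the linear terms have the form
$$\sum_t\sum_{i\in\mathcal A(t)}\gamma_i(t)\big(\hat d_i(t+1)-\hat d_i(t)\big),$$
where $\gamma_i(t)\in[0,2]$ is known at time $t$. Given that $i$ is selected, its increment has mean $(d_i-\hat d_i)/(v_i+1)$. By (4), the expectation of the linear terms has absolute value at most
$$20\,r_n\sum_{v\ge n}\sqrt{\eta\lambda}\,v^{-3/2}\preceq\sqrt{\eta rT}/n .$$
Together with (6), this proves both bounds. ∎

A *close penalty* is a penalty to the top of some rank $\ell$, received when another contender of that rank is within $2/n$ of it.

An *$x$-contest of rank $\ell$* is a time at which rank $\ell$ has a champion with at least $x$ tokens, and another contender of rank at least $\ell$ is within $1/n$ of it.

**Lemma 2.** *(i) The expected number of close penalties is $\preceq B/y$.*

*(ii) For each integer $x\in[y,L]$, the $x$-contests of a given rank are covered by intervals of length $x$ whose expected number is $\preceq B/x$.*

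*Proof.* (i) Apply Lemma 1 to a single rank with $f=4/n$. Use a one-iteration episode whenever the two highest members are within $2/n$. Each close penalty contributes at least $(4\lambda n)^{-2}$. Summing over ranks gives an expected number $\preceq\sqrt{\eta rT}\le B/y$.

(ii) Use the contenders of rank at least $\ell$, with
$$f=\frac4n\max\big\{1,\ x\sqrt{\eta/L}\big\}.$$
Start an episode at each $x$-contest that is not already in one. End it after $\lceil x/2\rceil$ iterations, or earlier if $|Z|>f/2$, a special iteration occurs, or $\zeta$ is reached. The last two causes end $\preceq r\le B/x$ episodes.

An episode ended by $|Z|>f/2$ has $|Z(s')-Z(s)|\ge f/4$. By Lemma 1, the expected number of these is $\preceq\sqrt{\eta rT}/(fn)\le B/x$.

During an episode, the initial champion keeps at least $x/2$ tokens. Each increment of $Z$ therefore has conditional second moment at least $\frac{x}{2L}\cdot\frac\eta2\cdot(4\lambda n)^{-2}$. By Lemma 1, the expected total duration of the episodes is
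$$\preceq B\cdot fn\sqrt{L/\eta}/x\preceq B,$$
where we used $x\ge y$. So the expected number of full-length episodes is also $\preceq B/x$. ∎

### C. Most Blocks Are Calm

A *straggler* is a live contender that has fewer than $y$ tokens and is not the top of its rank.

Cover the stage by blocks $[b,b+y)$, with $b=t_0,t_0+y,\dots$ and $b<\zeta$. A block is *calm* if the following conditions hold.

- **(C1)** The interval $[b-gL,b+y]$ lies in the stage and contains no special iteration.
- **(C2)** Throughout the block, every contender with at least $y$ tokens is a champion.
- **(C3)** At some time in the block, novices and stragglers together hold fewer than $2y$ tokens. The first such time is the block's *check time*.

**Lemma 3.** *The expected number of blocks that are not calm is $\preceq B/y$.*

*Proof.* Condition (C1) fails for $\preceq rL/y$ blocks. We consider only the remaining blocks.

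*Failure of (C2).* Suppose that at time $t$ a contender $j$ has at least $y$ tokens and is not a champion. It has led within the last $gL$ iterations, since otherwise it would be dead. Let $s<t$ be the last time at which it was a champion.

At time $s$, some other contender of equal or higher rank is within $1/n$ of $j$. Action $j$ does not lead during $(s,t]$, so $x_j(s)\ge y$ and $t-s\le gx_j(s)$. Choose $x=2^ky$ with $x\le x_j(s)<2x$. Then $s$ is an $x$-contest and $t-s\le2gx$.

Each interval from Lemma 2(ii) thus accounts for $O(gx/y)$ blocks. Summing over the $O(\lambda^2)$ choices of rank and $x$ gives $\preceq B/y$ blocks in expectation.

*Failure of (C3).* Summed over the times of the block, either the novices' tokens or the stragglers' tokens total at least $y^2$. By (5), the first alternative occurs in $\preceq r$ blocks in expectation.

In the second alternative, the conditional probabilities of penalizing a straggler sum to at least $p=\eta y^2/(2L)$, and $1/p\preceq1$. Let $Q$ be the event that a straggler is penalized in the block. Summing these conditional probabilities up to the first such penalty gives
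$$\Pr(Q)\ge p\,\Pr(\text{second alternative and not }Q).$$
The second alternative therefore has probability at most $(1+1/p)\Pr(Q)$. It suffices to count the blocks in which $Q$ occurs.

Suppose that the first such penalty in a block hits $j$, in the iteration from $s$ to $s+1$. Let $s'\ge s+1$ be the first time at which $j$ is dead, or $j$ is the top of its rank, or a special iteration has occurred since $s$, or $\zeta$ is reached. Regularity gives $s'\le s+1+gy$.

The upward moves of $\hat d_j$ between $s+1$ and $s'$ have conditional expected total at most
$$gy\cdot\frac yL\cdot\frac{8\eta}n\le\frac1{8\lambda n}.$$
Here we used that stragglers exist only if $y\ge2$, in which case $\eta y^2/L\le\lambda^{-10}$. With conditional probability at least $1/2$, the total is therefore less than $1/(4\lambda n)$. Call the block *marked* in this case. It suffices to count marked blocks.

Let $\mathcal S$ be the set of contenders that are live or are the top of their rank. We claim that for a marked block, $[s,s']$ contains $\zeta$, a special iteration, a departure from $\mathcal S$, or a close penalty.

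Assume that the first two do not occur. If $j$ is not the top of its rank at $s'$, it has died and left $\mathcal S$. Otherwise, let $W(t)$ be the highest estimate in that rank. Then
$$W(s')=\hat d_j(s')<\hat d_j(s)\le W(s+1).$$
Consider the last decrease of $W$ before $s'$, say from time $u$ to $u+1$. It is a penalty to the top of the rank, which is not $j$, and
$$W(u)\le W(s')+1/n\le\hat d_j(u)+2/n.$$
So it is a close penalty, and the claim follows.

In a non-special iteration, an action can enter $\mathcal S$ only by becoming the top of its rank while dead. Its own estimate is unchanged, so this requires a close penalty. A special iteration adds at most two members. Since $|\mathcal S|\le r$ initially, Lemma 2(i) shows that the expected number of departures is $\preceq r+B/y\preceq B/y$.

Each event in the claim accounts for $O(g)$ marked blocks. This completes the proof. ∎

### D. One Action Collects Nearly All Tokens

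In this subsection and the next, suppose that $y\ge2$. Put $\theta=30\lambda y$. Since $\sqrt{L/\eta}\le\sqrt\lambda L$, we have $\theta<L/10$. Call a time *polarized* if some action holds more than $L-4\theta$ tokens.

**Lemma 4.** *The expected number of blocks containing a non-polarized time is $\preceq B/y$.*

*Proof.* At the check time of a calm block, the outsiders are dead by (C1). By (C2) and (C3), the non-champions then hold at most $2y+5\lambda y\le6\lambda y$ tokens.

Let $X_\ell$ be the number of tokens held by novices and by contenders of rank at most $\ell$. We follow $\Phi_\ell=\max\{X_\ell,\theta\}$ along the check times of the calm blocks.

Consider two adjacent calm blocks, and suppose that $X_\ell\ge\theta$ at the first check time. Some champion of rank at most $\ell$ then holds at least $4y$ tokens. By (C2), it remains a champion until the second check time. Throughout that interval the leader is therefore counted in $X_\ell$. Hence $X_\ell$ does not decrease, and it increases at every reward unless it equals $L$. In particular, $\Phi_\ell$ never decreases between adjacent calm blocks.

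Now suppose that two successive calm blocks are separated by $q\ge1$ other blocks. If no special iteration intervenes, $X_\ell$ decreases by at most
$$6\lambda y+5\lambda(q+2)y\le21\lambda qy,$$
because each action loses at most one token per iteration. Otherwise it decreases by at most $L$. By Lemma 3, the expected total decrease of $\Phi_\ell$ is $\preceq B$. Since $\Phi_\ell\le L$, so is its expected total increase.

Call a calm block *split* if $\theta\le X_\ell\le L-\theta$ at its check time for some $\ell$. If the next $g+1$ blocks are calm, at least $y$ rewards occur by the last of their check times, so $\Phi_\ell$ increases by at least $y$. Each increment is counted at most $g+1$ times. Together with Lemma 3, this shows that the expected number of split blocks is $\preceq B/y$.

At the check time of a calm block that is not split, take the smallest $\ell$ with $X_\ell\ge\theta$. Rank $\ell$ holds more than $L-2\theta$ tokens, so it has a champion holding more than $L-3\theta$. Every time in the following block is then polarized. ∎

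### E. A Polarized State Does Not Persist

Put
$$w=\big\lceil\lambda^3\sqrt{L/\eta}\big\rceil,\qquad D=4\theta g.$$
Then $y\le w\preceq y$, $w\le2\lambda^{7/2}L$ and $D\le120\lambda^{-4}w$.

Cover the stage by consecutive windows of $5w$ iterations, endpoints included. A window is *disturbed* if it contains $\zeta$, a special iteration, or a non-polarized time. It is also disturbed if some action with $v_i<\lambda^7L$ at its start is selected at least $w$ times in it. This last event occurs in $\preceq rL/w$ windows. By Lemma 4, the expected number of disturbed windows is $\preceq B/y$.

**Lemma 5.** *A window starting before $\zeta$ is disturbed with conditional probability at least $1/10$.*

*Proof.* We may assume that some action $h$ holds more than $L-4\theta$ tokens at the start. In an undisturbed window it does so throughout. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform in all other parameters.

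By Chernoff's inequality, the probability that the window is undisturbed and $h$ is selected fewer than $w$ times in its first $4w$ iterations is at most $e^{-w/4}=o(1)$. This settles the case $v_h<\lambda^7L$.

If $h$ is an outsider, it would lose $4\theta$ tokens in the first $D$ iterations of an undisturbed window, which is impossible. So let $h$ be a contender, with initial count $v\ge\lambda^7L$ and initial estimate $\hat d$.

The probability that the window is undisturbed and another contender is penalized in it is at most
$$5w\cdot\frac{4\theta}L\cdot4\eta=O(1/\lambda).$$

Let $S_k$ be the centered number of rewards among the next $k$ responses of $h$, and let $\sigma^2=c_hd_h\ge\eta/(2\lambda)$. After these responses, its estimate is
$$\hat d+\frac{S_k+k(d_h-\hat d)}{v+k}. \tag{7}$$
For $k\le2w$, (4) gives
$$k|d_h-\hat d|\le10\lambda\sqrt{w/v}\cdot\sigma\sqrt w\le\sigma\sqrt w/10 .$$
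Also, $\sigma^2w\ge\lambda^{3/2}/2$. By the Berry–Esseen theorem and Kolmogorov's maximal inequality, the following hold together with probability at least $0.15-o(1)$:
$$S_w\le-\sigma\sqrt w,\qquad\max_{k\le D}|S_k|\le\frac{\sigma\sqrt w}{10},\qquad\max_{k\le D}|S_{w+k}-S_w|\le\frac{\sigma\sqrt w}{10}.$$
On this event, the fraction in (7) is at least $-0.2\,\sigma\sqrt w/v$ for $k\le D$. It is at most $-0.4\,\sigma\sqrt w/v$ for $w\le k\le w+D$.

Suppose that this event occurs, the window is undisturbed, and neither of the two exceptional events above occurs. Some $j\ne h$ must lead during the first $D$ iterations, since otherwise the DPA would be absorbed. Action $j$ is a novice or a contender, so it is not penalized in the window and its estimate does not decrease.

Hence $j$ is above $h$ during the $D$ iterations that follow the $w$-th selection of $h$. In those iterations $h$ loses at least $4\theta$ tokens, a contradiction. ∎

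### F. Completion of the Proof

*Proof of Proposition 1.* If $y\ge2$, Lemma 5 bounds the expected number of windows by ten times the expected number of disturbed ones. Thus $E[\zeta-t_0]\preceq wB/y\preceq B$.

If $y=1$, then $L\le L/\eta\preceq1$. Cut the stage at special iterations, at $1$-contests, and at times when a novice is live. By (5) and Lemma 2, the expected number of cuts is $\preceq B$.

Between cuts, the leader after a reward is a live champion, and it is still a champion after the next reward. The leader at that next reward is therefore the same action or one of lower rank. So at most $5\lambda$ actions lead in turn at rewards, each for fewer than $L$ rewards. Each piece has length at most $g(5\lambda L+1)\preceq1$, and the bound follows. ∎

*Proof of Theorem 1.* (a) Write Proposition 1 as $E[\zeta-t_0]\le\lambda^{\kappa_0}\sqrt{rLT}$, with $\kappa_0$ a positive integer. Put $\kappa=2\kappa_0+4$ and $T=rL\lambda^\kappa$. This horizon is admissible because $rL\le e^{2\lambda}$, and it gives $E[\zeta-t_0]\le T/\lambda^2$.

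Divide $[0,T]$ into $10\lambda$ intervals, each of length at least $T/(11\lambda)$. Call an interval *idle* if the stage started at its left endpoint lasts until its right endpoint. Given the past, this has probability at most $11/\lambda$.

If $T$ is regular and $\tau>T$, then $\eta(t)$ halves in every interval that is not idle. This can happen at most $\log_2(\lambda L)\le2\lambda$ times. By (3),
$$\Pr(\tau>T)\le3e^{-2\lambda}+2^{10\lambda}(11/\lambda)^{8\lambda}\le e^{-\lambda}.$$
For an Environment in $\mathcal E_a$, this holds for every integer $\lambda\ge\max\{\lambda_0,\ln L,1/a\}$. Summing the tail gives the bound on $E[\tau]$.

(b) Now $c_m<1/(\lambda L)$. With probability at least $1-3/\lambda$, the first $3L$ responses of action $m$ are rewards.

While some action has never been penalized, the leader is the first such action in the fixed order. Each action then has at most one reign as leader, and a reign cannot contain $L$ rewards without absorption. On the event above, action $m$ uses at most $n_0+N$ responses before its reign and at most $L$ during it before absorption. So it stays unpenalized, and absorption occurs within $rL$ rewards.

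By Markov's inequality, these rewards take more than $\lambda^2rL$ iterations with probability at most $1/\lambda$. ∎

## VI. A Matching Lower Bound

In the following Environments, action 1 leads briefly at the start. Afterwards few actions are live at any time, so each new leader gains tokens slowly and is displaced before it can collect them all.

**Theorem 2.** *There is an absolute constant $r_0$ such that the following holds for $r\ge r_0$ and $N\ge100n_0$. Put $\Lambda=\lceil400\ln r\rceil$ and $c=\Lambda^2/L$. If $c_1=12/N$ and $c_i\in[c,2c]$ for all $i\ge2$, then*
$$\Pr\Big(\tau>\frac{r^2N}{100\Lambda^2}\Big)\ge\frac12 .$$

These Environments belong to every $\mathcal E_a$, and their reward probabilities may all be distinct.

*Proof.* Let $\rho$ be the first time by which every action has been penalized, counting the initial samples. Before $\rho$, the leader is the first unpenalized action. Each action thus has at most one reign, which ends with its first penalty. Below, $o(1)$ refers to $r\to\infty$ and is uniform in $N$ and $n_0$.

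*The first reign.* Let $G$ be the event that action 1 is first penalized before the $N$-th reward, while holding at least $L/100$ tokens. After $s\le N$ rewards under its lead, it holds at least $sr$ tokens.

The probability of a penalty among its first $n_0+\lceil N/100\rceil$ responses is at most $0.36$. After $\lceil N/2\rceil$ rewards under its lead, each iteration penalizes it with probability at least $6/N$. So it reaches the $N$-th reward unpenalized with probability at most $e^{-6\lfloor N/2\rfloor/N}<0.06$. Hence $\Pr(G)\ge0.58$.

*Few actions are live.* Put $x=\lceil L/\Lambda\rceil$ and $K=40\Lambda$. Consider only the iterations that bring a reward, or a penalty to one of the actions $2,\dots,r$. Given the past, each of them is a penalty with probability at most $4c$. After the end of a given reign, at least $K$ of the next $x+K$ are penalties with probability at most
$$\binom{x+K}{K}(4c)^K\le\Big(\frac{4ec(x+K)}K\Big)^K\le e^{-K}.$$
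So, except with probability $re^{-K}=o(1)$, no period with at most $x$ rewards contains more than $K$ ends of reigns. Assume that this holds.

Consider reward number $s+1>N$, occurring before $\rho$. Every live non-leader is a former leader. At most $K$ of them ended their reigns after reward $s-x$ (or after the start, if $s\le x$). Each of the others held more than $x$ tokens at reward $s-x$, so there are at most $L/x\le\Lambda$ of those. The leader therefore gains at most $41\Lambda$ tokens at this reward.

*Absorption before $\rho$ is unlikely.* On $G\cap\{\tau<\rho\}$, action 1 must lose all its tokens, so at least $L/100$ rewards occur by $\tau$. The last $q=\lfloor L/(100\Lambda)\rfloor$ of them come after the $N$-th. The winning action thus held at least $L-41\Lambda q\ge L/2$ tokens before these rewards.

From the first time it held at least $L/2$ tokens, the winner therefore kept that many and avoided a penalty for at least $q$ iterations. For a given action, this has probability at most
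$$(1-c/2)^q\le e^{1-\Lambda/200}\le e/r^2.$$
Consequently, $\Pr(G,\ \tau<\rho)=o(1)$.

*The time $\rho$ is large.* Let $t^*=r/(100c)=r^2N/(100\Lambda^2)$. The expected number of penalties to actions $2,\dots,r$ by time $t^*$ is at most $2c(t^*+rn_0)\le(r+\Lambda^2)/50$. By Markov's inequality, $\Pr(\rho\le t^*)\le0.02+o(1)$.

Combining the estimates gives $\Pr(\tau>t^*)\ge0.56-o(1)$. ∎

## VII. Discussion: The Optimal Learning Rate

The choice of the optimal learning rate is left open in [1]. We address its worst-case version.

Let $n_0=1$ and $\varepsilon,\delta\in(0,1)$. Call $N$ *$(\varepsilon,\delta)$-accurate* if, throughout $\mathcal E_a$, the DPA is absorbed at an action with $d_j\le d_m-\varepsilon$ with probability at most $\delta$. The next proposition uses standard arguments, and part (a) follows the sampling argument of [5] and [1].

**Proposition 2.** *(a) Every $N\ge32r\varepsilon^{-2}\ln(2r/\delta)$ is $(\varepsilon,\delta)$-accurate.*

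*(b) If $r\ge16$, $\varepsilon\le1/8$ and $\delta\le\varepsilon^{12}$, every $(\varepsilon,\delta)$-accurate $N$ satisfies $N\ge r\varepsilon^{-2}\ln(1/\delta)/2304$.*

*Proof.* (a) In the first $\lceil N/2\rceil\le\tau$ iterations, every action has selection probability at least $1/(2r)$. It is selected fewer than $M=N/(8r)$ times with probability at most $e^{-N/(32r)}$.

By the maximal form of Hoeffding's inequality, an estimate deviates by at least $\varepsilon/2$ in a specified direction, at some count $v\ge M$, with probability at most $e^{-M\varepsilon^2/2}$. The winning action is the leader at $\tau$. So the error probability is at most $2re^{-N\varepsilon^2/(32r)}\le\delta$.

(b) Take $d_1=\frac12+2\varepsilon$ and $d_i=\frac12+\varepsilon$ for $i\ge2$. Let $M$ be the least odd integer that is at least $1+48N/r$. Select action 1 when $U_t\le p_1$, where the $U_t$ are independent uniform variables. After initialization, let actions $3,\dots,r$ read one common response sequence. The following four events are independent.

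1. The estimate of action 1 is below $1/2$ at all counts up to $M$. By the ballot theorem, $\frac1M\binom M{(M-1)/2}\ge2^{M-1}/M^2$ sequences with $(M-1)/2$ rewards have this property. The probability is thus at least $e^{-10M\varepsilon^2}/(4M^2)$.
2. The estimate of action 2 is at least $1/2$ at all counts. By the gambler's ruin formula, the probability is at least $2\varepsilon$.
3. At most $48N/r$ of $U_1,\dots,U_{12N}$ are at most $1/r$. The probability is at least $3/4$.
4. The first $6N$ common responses include at least $N$ rewards. The probability is at least $1-e^{-4N/3}\ge2/3$.

On their intersection, induction shows that during the first $12N$ iterations action 1 never leads and is selected at most $48N/r\le3N$ times. Either action 2 is selected at least $3N$ times or the remaining actions are selected at least $6N$ times. In both cases at least $N$ rewards occur, so action 1 dies and never leads afterwards.

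Since $\tau<\infty$ almost surely and $M\varepsilon^2\le e^{M\varepsilon^2}$,
$$\delta\ge\frac{\varepsilon e^{-10M\varepsilon^2}}{4M^2}\ge\varepsilon^6e^{-12M\varepsilon^2}\ge\sqrt\delta\,e^{-12M\varepsilon^2}.$$
Thus $M\ge\varepsilon^{-2}\ln(1/\delta)/24\ge6$. The claim follows from $48N/r\ge M-3\ge M/2$. ∎

Combining Proposition 2 with Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $a$. Let $n_0=1$, let $r$ be sufficiently large, and let $\varepsilon\le1/8$ and $\delta\le\varepsilon^{12}$. Then*
$$\inf_{N\ (\varepsilon,\delta)\text{-accurate}}\ \sup_{\mathcal E_a}E[\tau]=\tilde\Theta\big(r^3\varepsilon^{-2}\ln(1/\delta)\big),$$
*and $N=\lceil32r\varepsilon^{-2}\ln(2r/\delta)\rceil$ attains this order. The notation hides powers of $\ln\big(r\varepsilon^{-1}\ln(1/\delta)\big)$.*

Median Elimination achieves the same accuracy with $O(r\varepsilon^{-2}\ln(1/\delta))$ samples [11]. In the worst case, the optimally tuned DPA is therefore slower by a factor of $r^2$, up to logarithms.

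## VIII. Conclusions

We have bounded the absorption time of the DPA, with fixed-order tie-breaking, without any assumption on the gap between actions. Over $\mathcal E_a$, for large $r$ and $N\ge100n_0$, its worst-case mean is $r^2N$ up to logarithmic factors.

Three questions remain open.

- The exponent $\kappa$ has not been optimized, so Theorem 1 gives an order of growth rather than a practical numerical estimate.
- The lower bound uses reward probabilities close to one. We do not know whether the factor $r^2$ is needed when they are bounded away from one.
- When $d_m$ is allowed to approach one arbitrarily closely, our uniform bound holds in probability, and we have not proved it in the mean.
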